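\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimal Subspace Segmentation of Generic Samples:\\ The Trade-off between Samples and Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generic samples from $K$ subspaces of dimension at most $d$ determine their segmentation once each subspace has $O(d)$ samples, however heavily the subspaces intersect. The classical polynomial-time method with a guarantee of this generality needs on the order of $d^K$ samples. We study the entire range between these bounds, for every fixed $K$. Given $N$ samples per subspace, let $D=(d^K/N)^{1/(K-1)}$. We give an algorithm that recovers the segmentation with probability 1 in time $\exp(O(D\log d))$, up to polynomial factors, for every arrangement of nonnested subspaces and every sampling density. Hence $d^{1+\epsilon}$ samples already permit subexponential time. Conversely, if learning parity with noise (LPN) over large fields is exponentially hard, every algorithm built from arithmetic operations and zero tests needs time $\exp(\Omega(D))$, up to polynomial factors, even to improve on random guessing. If low-noise LPN is only superpolynomially hard, such algorithms still need $d^{K-o(1)}$ samples to run in polynomial time, so the exponent of generalized principal component analysis is optimal among them. An unconditional lower bound for low-degree polynomial tests has the same threshold $D$.
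\end{abstract}

\noindent\textbf{Keywords:} Subspace learning $\cdot$ Generic samples $\cdot$ Subexponential algorithms $\cdot$ Algebraic complexity $\cdot$ Learning parity with noise

\section{Introduction}\label{sec:intro}

Subspace segmentation starts from finitely many vectors, each taken from one of $K$ unknown subspaces, and asks which vectors share a subspace. Feature trajectories of rigid bodies and images of faces are the standard examples \cite{SSC}. The problem is easy for independent subspaces. It becomes difficult when they have large intersections, and the extreme case is that of $K$ hyperplanes.

Most efficient methods avoid this difficulty through an assumption. Low-rank representation (LRR, \cite{LRR}) requires independent subspaces. The guarantee of \cite{SC} for sparse subspace clustering requires small affinities and well-spread samples. Moment methods permit large intersections but rely on Gaussian samples \cite{CLS,DK,ABBKS,CQW}.

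Zhang and Xia \cite{ZX} showed that none of these assumptions is needed to \emph{identify} the answer. They defined the minimal subspace segmentation (MSS) from the samples alone and proved that, for generic samples, it is the true segmentation. For subspaces of dimension $d$, a condition on the sum of the segment ranks singles it out once each subspace has more than $Kd$ samples. They also asked for a way to compute it at an acceptable cost under heavy intersection. Their optimization methods have no global guarantee, and they fail in the most heavily intersected experiments of \cite{ZX}.

Two classical methods do succeed on all generic samples. RANSAC \cite{ACW} needs few samples, but its cost is exponential in $d$. Generalized principal component analysis (GPCA, \cite{GPCA,FASC}) runs in polynomial time for fixed $K$, but it fits polynomials of degree $K$ and needs on the order of $d^K$ samples. This leaves three issues.

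(1) Can the MSS of generic samples be computed in polynomial time from about as many samples as identify it?

(2) If not, can the exponent $K$ in the sample size of GPCA at least be reduced?

(3) What does segmentation cost when the sample size lies between $d$ and $d^K$?

We show that one quantity governs all three. With $N$ samples per subspace, it is
\begin{align}\label{def:D}
	D=\Big(\frac{d^K}{N}\Big)^{1/(K-1)} .
\end{align}
The contributions are as follows.

1. We give an algorithm that segments generic samples exactly in time $\exp(O(D\log(2d/D)))$, up to polynomial factors. It places no condition on angles, intersections, or sampling densities, and the dimensions may differ. To our knowledge, no subexponential bound was known in this generality for $N\le d^{K-\epsilon}$.

2. We prove a lower bound that matches up to the logarithm in the exponent. It applies to every algorithm that handles the data by arithmetic operations and zero tests. The proof converts such an algorithm, although it is only required to work on real samples, into an attack on learning parity with noise (LPN) over a finite field. Under LPN, the answers to (1) and (2) are negative for this class.

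3. Spectral and moment methods fall outside that class. As evidence about them, we exhibit generic samples on $K$ hyperplanes that no polynomial of degree $o(D)$ distinguishes from Gaussian noise. This bound is unconditional.

The scope of these results should be kept in mind. Samples are noiseless and arithmetic is exact. The second result rests on a cryptographic assumption and does not cover order comparisons. The third is a bound on polynomial tests, not on all algorithms.

Section \ref{sec:setting} gives the definitions and the main theorem. The algorithm is developed in Section \ref{sec:algorithm}, the lower bound in Section \ref{sec:lower}, and the bound for polynomial tests in Section \ref{sec:lowdeg}. Section \ref{sec:related} compares the results and techniques with earlier work.

\section{Generic Samples and the Cost of Segmentation}\label{sec:setting}

Throughout, $K\ge2$ is fixed, $[n]=\{1,\cdots,n\}$, and the constants in $O_K(\cdot)$ and $\Omega_K(\cdot)$ may depend on $K$. We write $d$ for a bound on the individual dimensions, whereas \cite{ZX} uses $d$ for their sum.

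\subsection{Generic Samples}

Let $\S_1,\cdots,\S_K$ be subspaces of $\R^r$ of dimension at most $d$, none contained in another. A labeling $\pi:[n]\to[K]$ divides the indices into segments $J_k=\pi^{-1}(k)$.

\begin{definition}\label{def:generic}
The samples $X=[x_1,\cdots,x_n]$ are generic if they have a joint density with respect to the Lebesgue measure on $\S_{\pi(1)}\times\cdots\times\S_{\pi(n)}$.
\end{definition}

The task is to recover the partition $\{J_k\}$ from $X$. We will repeatedly use the fact that a nonzero real polynomial vanishes only on a set of measure zero.

For the lower bound we consider an easier task on random instances.

\begin{definition}\label{def:weak}
A balanced instance of codimension $c$ consists of $K$ subspaces of dimension $d$ in $\R^{d+c}$ having a joint density on the product of Grassmannians, an independent labeling $\pi$ that is uniform among those with $|J_1|=\cdots=|J_K|=N$, and $n=KN$ samples that are generic given these. For a fixed $\delta>0$, an algorithm weakly segments the instance if, with probability at least $1/2$, it outputs a labeling $[n]\to[K]$ that agrees with $\pi$ on at least $(1/K+\delta)n$ indices after some permutation of the labels.
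\end{definition}

\subsection{Algebraic Algorithms}

We use computation trees with equality tests \cite{BCS}.

\begin{definition}\label{def:algebraic}
An algebraic algorithm starts with registers holding $0$, $1$, the entries of $X$, and a vector $\omega$ of independent standard Gaussian variables. A step applies one of $+,-,\times,\div$ to two registers, or tests whether a register is zero. Coin tosses and discrete computations are free. The output is determined by the coins and the outcomes of the tests. The cost $T$ is the largest number of steps in a run.
\end{definition}

Such an algorithm can compute ranks, null spaces, determinants, orthogonal projectors, and Gr\"obner bases, and it can branch on the results. The class contains the noiseless forms of RANSAC and GPCA, the closed-form solution of LRR, and any search over partitions guided by the rank condition of \cite{ZX}. There is no restriction on the degree of the polynomials computed.

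\subsection{The Hardness Assumption}

Let $p$ be a prime. An LPN sample of dimension $m$ and noise rate $\eta$ is a pair
\[
	(\alpha,\ \ip{s}{\alpha}+\xi u)\in\F_p^m\times\F_p ,
\]
where $\alpha$ and $u$ are uniform, $\xi\in\{0,1\}$ equals $1$ with probability $\eta$, and all three are independent. The uniform secret $s\in\F_p^m$ is shared by all samples, which are otherwise independent. Let $\Lambda(m,n',\eta)$ be the least size of a Boolean circuit that, for some prime $p>2^m$, distinguishes $n'$ LPN samples from $n'$ uniform pairs with advantage at least $m^{-2}$. We use two forms of the assumption.
\begin{itemize}
\item[(P)] For all fixed $\epsilon\in(0,1)$ and $A$, all large $m$, and all $n'\le m^A$, we have $\Lambda(m,n',m^{-1+\epsilon})\ge m^A$.
\item[(E)] There is a $\gamma>0$ such that for all fixed $A$, all large $m$, all $n'\le m^A$, and all $\eta\le1/2$, we have $\Lambda(m,n',\eta)\ge\exp(\gamma\eta m)$.
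\end{itemize}
LPN over large fields is a common assumption in cryptography \cite{ADINZ,JLS}. We need it for every large prime and for low noise. The basic attack guesses $m$ noiseless samples \cite{Prange} and takes $\exp(\Theta(\eta m))$ trials. Assumption (E) says that this exponent has the right order, and it implies (P).

\subsection{The Main Theorem}

\begin{theorem}\label{thm:main}
Let $Kd+3\le N\le d^K$, and let $D$ be given by (\ref{def:D}).
\begin{itemize}
\item[(a)] There is an algebraic algorithm that, given $K$, $d$, $N$, and generic samples with $|J_k|\ge N$ for all $k$, returns $\{J_k\}$ with probability 1. Its running time, including discrete computations, is
\[
	(nr)^{O(1)}\exp\big(O_K(D\log(2d/D))\big).
\]
\item[(b)] Under (E), for large $d$, an algebraic algorithm that weakly segments a balanced instance of codimension 1 has cost
\[
	T\ge (d+1)^{-1}\exp\big(\Omega_K(D)\big).
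\]
\item[(c)] Under (P), if such an algorithm has cost $T=d^{O(1)}$, then $N\ge d^{K-o(1)}$ and $T\ge d^{K-o(1)}$.
\end{itemize}
\end{theorem}

For example, let $N=d^a$ with $1<a<K$. Under (E), the optimal algebraic cost for balanced hyperplane instances is
\[
	\exp\Big(d^{\frac{K-a}{K-1}+o(1)}\Big).
\]
It is $\exp(\Theta(d))$ when $N=\Theta(d)$. At the other end, $N=\epsilon d^K$ samples permit polynomial time for every fixed $\epsilon>0$.

\section{Segmentation in Subexponential Time}\label{sec:algorithm}

The algorithm rests on one polynomial $G$ in $\nu$ points, which vanishes whenever $K$ hyperplanes cover the points. Such a polynomial is easy to write down. The main work is to show that it is not identically zero when $\nu$ is far below $d^K$. We then show that evaluations of $G$ suffice to segment the samples.

\subsection{A Determinant for Hyperplane Coverings}

Fix an integer $B$ with $1\le B\le d+1$, and set
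\begin{align}\label{def:nu}
	M=K^3B,\qquad
	\nu=\binom{\lceil (d+1)/B\rceil+K-1}{K}\big(K(B-1)+1\big).
\end{align}
For $B=1$, $\nu$ is the number of monomials used by GPCA on hyperplanes. For $B=d+1$, it equals $Kd+1$.

Let $\rho\le d+1$, and let $b_1,\cdots,b_K$ be vectors of $\rho$ indeterminates each. They represent unknown normals. Let $\mathcal{R}_M$ be the space of real polynomials that are homogeneous of degree $M$ in each $b_k$. For $y\in\R^\rho$, let
\[
	q_y=\ip{b_1}{y}\cdots\ip{b_K}{y}\in\mathcal{R}_1 .
\]
Given $y_1,\cdots,y_\nu\in\R^\rho$, let $A$ be the matrix, in monomial bases, of the map
\[
	(\mathcal{R}_{M-1})^\nu\to\mathcal{R}_M,\qquad (g_1,\cdots,g_\nu)\mapsto g_1q_{y_1}+\cdots+g_\nu q_{y_\nu},
\]
and define
\begin{align}\label{def:G}
	G_\rho(y_1,\cdots,y_\nu)=\det(AA^T).
\end{align}
This is a polynomial in the points. It is nonzero exactly where the map is onto.

\begin{lemma}\label{lma:cover}
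If $y_1,\cdots,y_\nu$ lie in a union of $K$ proper subspaces of $\R^\rho$, then $G_\rho(y_1,\cdots,y_\nu)=0$.
\end{lemma}
\begin{proof}
Choose a nonzero normal vector for each subspace. Evaluation at these $K$ vectors is a nonzero linear functional on $\mathcal{R}_M$. Every $q_{y_i}$ vanishes there, so the functional annihilates the image of the map.
\end{proof}

\subsection{Nonvanishing of the Determinant}

We need one configuration for which the ideal generated by the $q_{y_i}$ contains $\mathcal{R}_M$. The next lemma passes from products along curves with a common parameter to products with independent parameters. We will apply it twice.

\begin{lemma}\label{lma:curve}
Let $\I$ be an ideal of $\R[b_1,\cdots,b_K]$, let $w,\ell\ge1$, and put $L=wK\ell$. For $k\in[K]$ and $a\in[L]$, let $\gamma_{ka}:\R\to\R^\rho$ be a polynomial curve of degree less than $\ell$. Assume that
\begin{align}\label{cond:curve}
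	\prod_{k=1}^K\prod_{a\in A_k}\ip{b_k}{\gamma_{ka}(t)}\in\I
\end{align}
for all $t\in\R$ and all subsets $A_1,\cdots,A_K\subset[L]$ of size $w$. Then $\prod_{k=1}^K\prod_{a=1}^L\ip{b_k}{v_{ka}}\in\I$ whenever each $v_{ka}$ lies in the linear span of the curve $\gamma_{ka}$.
\end{lemma}
\begin{proof}
Let $\lambda$ be any linear functional vanishing on $\I$. By multilinearity, it suffices to show that the polynomial
\[
	\phi=\lambda\Big(\prod_{k,a}\ip{b_k}{\gamma_{ka}(t_{ka})}\Big)
\]
is zero. Its variables $t_{ka}$ form $K$ groups of size $L$, and its degree in each variable is at most $\ell-1$. For a nonempty set $S$ of variables, let $\phi_S$ be obtained by replacing all variables of $S$ by one new variable $\tau$.

We claim that $\phi_S=0$ whenever $S$ has at most $w$ variables in each group, and we use downward induction on $|S|$. If $|S|=wK$, the claim follows from (\ref{cond:curve}), since $\I$ is an ideal. Otherwise some group has at most $w-1$ variables in $S$, and hence at least $L-w+1$ variables outside $S$. For each such variable $t$, we have $\phi_{S\cup\{t\}}=0$ by induction. Thus $\phi_S$, viewed as a polynomial in $\tau$ over the integral domain generated by the other variables, has at least $L-w+1$ distinct roots. Its degree in $\tau$ is at most
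\[
	(wK-1)(\ell-1)=L-wK-\ell+1<L-w+1 .
\]
Hence $\phi_S=0$. The claim for a singleton $S$ says that $\phi=0$.
\end{proof}

The first application gives a degree bound that does not depend on the dimension.

\begin{lemma}\label{lma:subspace}
Let $\mathcal{U}$ be a subspace of $\R^\rho$, and let $\I$ be an ideal containing $q_y$ for every $y\in\mathcal{U}$. Then $\prod_{k=1}^K\prod_{a=1}^{K^2}\ip{b_k}{v_{ka}}\in\I$ for all $v_{ka}\in\mathcal{U}$.
\end{lemma}
\begin{proof}
By polarization, $\prod_a\ip{b_k}{v_{ka}}$ is a linear combination of powers $\ip{b_k}{v}^{K^2}$ with $v\in\mathcal{U}$. So it suffices to treat $\prod_k\ip{b_k}{v_k}^{K^2}$ with $v_1,\cdots,v_K\in\mathcal{U}$. The curve $\gamma(t)=\sum_kt^{k-1}v_k$ lies in $\mathcal{U}$, and its span contains every $v_k$. Apply Lemma \ref{lma:curve} with $w=1$, $\ell=K$, and all curves equal to $\gamma$.
\end{proof}

The second application uses a subspace that moves with a parameter. Its positions sweep out a rational normal scroll.

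\begin{proposition}\label{prop:nonzero}
For every $\rho\le d+1$, the polynomial $G_\rho$ is not identically zero.
\end{proposition}
\begin{proof}
Divide the standard basis of $\R^\rho$ into $s=\lceil\rho/B\rceil$ blocks of size at most $B$. Let $e_{j,0},e_{j,1},\cdots$ be the vectors of block $j$, and put
\[
	\gamma_j(t)=\sum_it^ie_{j,i},\qquad
	\mathcal{U}_t=\mathrm{span}\{\gamma_1(t),\cdots,\gamma_s(t)\}.
\]
For $y=\sum_jz_j\gamma_j(t)$, the polynomial $q_y$ is homogeneous of degree $K$ in $z\in\R^s$ and has degree at most $K(B-1)$ in $t$. Expanding in the monomials of $(z,t)$ shows that all these $q_y$ lie in a space of dimension at most
\[
	\binom{s+K-1}{K}\big(K(B-1)+1\big)\le\nu .
\]
We can therefore choose $y_1,\cdots,y_\nu\in\bigcup_t\mathcal{U}_t$ such that the ideal $\I=(q_{y_1},\cdots,q_{y_\nu})$ contains $q_y$ for every $y\in\bigcup_t\mathcal{U}_t$.

A monomial of $\mathcal{R}_M$ has the form $\prod_{k=1}^K\prod_{a=1}^M\ip{b_k}{v_{ka}}$ with standard basis vectors $v_{ka}$. Let $\gamma_{ka}$ be the curve of the block containing $v_{ka}$. Its span contains $v_{ka}$. Since all $\gamma_{ka}(t)$ lie in $\mathcal{U}_t$, Lemma \ref{lma:subspace} gives (\ref{cond:curve}) with $w=K^2$. Lemma \ref{lma:curve} with $\ell=B$ and $L=K^3B=M$ now places the monomial in $\I$.

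Hence $\mathcal{R}_M\subset\I$. The generators are homogeneous of degree one in each $b_k$, so their multipliers can be taken in $\mathcal{R}_{M-1}$. Thus the map is onto and $G_\rho(y_1,\cdots,y_\nu)\ne0$.
\end{proof}

\subsection{From the Determinant to the Segments}

Proposition \ref{prop:nonzero} says nothing about the null space of $A^T$ at the actual samples, so we do not try to read the normals from it. Instead, we start from random points, where $G_\rho\ne0$, and replace them by samples for as long as $G_\rho$ stays nonzero. By Lemma \ref{lma:cover}, this must get stuck if the samples lie in proper subspaces. The position at which it gets stuck yields a nonzero polynomial $g$ that vanishes on all the subspaces. Two samples can then be compared by evaluating $g$ at their sum.

Algorithm \ref{alg:split} combines this test with random projections, which deal with unknown and unequal dimensions. For each $\rho=2,\cdots,d+1$, we draw once a matrix $P_\rho\in\R^{\rho\times r}$ and vectors $z_{\rho,1},\cdots,z_{\rho,\nu}\in\R^\rho$, all with independent standard Gaussian entries.

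\begin{algorithm}[t]
\caption{Segmentation by determinant tests}\label{alg:split}
Input: samples $X$, an index set $J$ (initially $[n]$), and the parameters $K$, $d$, $B$.\\
Output: a partition of $J$.
\begin{algorithmic}[1]
\STATE For each pair $i\ne j$ in $J$ and each $\rho=2,\cdots,d+1$, with no index used initially:
\STATE \hspace{15pt} For $l=1,\cdots,\nu$
\STATE \hspace{30pt} Let $g(y)=G_\rho(y_1,\cdots,y_{l-1},y,z_{\rho,l+1},\cdots,z_{\rho,\nu})$.
\STATE \hspace{30pt} Search for the first unused $u\in J\setminus\{i,j\}$ with $g(P_\rho x_u)\ne0$.
\STATE \hspace{30pt} If it exists, set $y_l=P_\rho x_u$ and mark $u$ as used.
\STATE \hspace{30pt} If not, leave the loop on $l$, and call $\{i,j\}$ separated if $g(P_\rho x_i+P_\rho x_j)\ne0$.
\STATE \hspace{15pt} End
\STATE End
\STATE Form the graph on $J$ whose edges are the pairs that were never separated.
\STATE If it is connected, return $\{J\}$. Otherwise recurse on its connected components.
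\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lma:split}
Assume that the samples are generic and that $|J_k|\ge\nu+2$ for all $k$. Let $J$ be a fixed union of segments. With probability 1:
\begin{itemize}
\item[(a)] No pair within a segment is separated.
\item[(b)] If $\S_k$ has the largest dimension among the subspaces represented in $J$, then every pair with $i\in J_k$ and $j\in J\setminus J_k$ is separated.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $\rho$, a position $l$, and a sequence of $l-1$ distinct indices supplying $y_1,\cdots,y_{l-1}$. These define a polynomial $g$ as in line 3. For an index $u$ outside the sequence, $g$ does not depend on $x_u$, and $x_u$ has a conditional density on $\S_{\pi(u)}$ given everything else. Hence, with probability 1,
\begin{align}\label{eq:dichotomy}
	g(P_\rho x_u)=0\quad\Longrightarrow\quad g\mbox{ vanishes on }P_\rho\S_{\pi(u)}.
\end{align}
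There are finitely many choices, so (\ref{eq:dichotomy}) holds for all of them simultaneously.

Suppose that the loop is left in line 6. At most $\nu-1$ indices have been used, so each segment in $J$ contains an unused index $u\notin\{i,j\}$, and this index has $g(P_\rho x_u)=0$. By (\ref{eq:dichotomy}), $g$ vanishes on the image of every subspace represented in $J$. If $\pi(i)=\pi(j)$, then $x_i+x_j\in\S_{\pi(i)}$, and the pair is not separated. This is (a).

For (b), take $\rho=\dim\S_k+1$. All subspaces represented in $J$ have proper images in $\R^\rho$. By Lemma \ref{lma:cover}, the search cannot succeed $\nu$ times, so the loop is left in line 6 at some position $l$. The polynomial $g$ at that moment satisfies $g(z_{\rho,l})\ne0$. For $l=1$ this holds with probability 1 by Proposition \ref{prop:nonzero}, and for $l>1$ it holds by the choice of $y_{l-1}$. Thus $g$ is nonzero. Moreover, it was constructed without $x_i$ and $x_j$.

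Since $\S_{\pi(j)}\not\subset\S_k$, the sum $\S_k+\S_{\pi(j)}$ has dimension at least $\rho$, and $P_\rho$ maps it onto $\R^\rho$ with probability 1. Given the other samples and the Gaussian variables, $(x_i,x_j)$ has a density on $\S_k\times\S_{\pi(j)}$. Therefore $P_\rho(x_i+x_j)$ has a density on $\R^\rho$, and $g$ is nonzero there with probability 1.
\end{proof}

\begin{theorem}\label{thm:algorithm}
If the samples are generic and $|J_k|\ge\nu+2$ for all $k$, Algorithm \ref{alg:split} returns $\{J_k\}$ with probability 1. It is algebraic, and its running time is polynomial in $n$, $r$, and $\binom{d+M}{M}^K$.
\end{theorem}
\begin{proof}
With probability 1, Lemma \ref{lma:split} holds for all unions of segments at once. By (a), each segment is a clique of the graph, so every component is a union of segments. By (b), the graph is disconnected if $J$ contains more than one segment. Hence the recursion returns the true segments after at most $2K-1$ calls. We halt it if this number is exceeded.

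Each call evaluates (\ref{def:G}) at most $O(d\nu n^3)$ times, and $d,\nu\le n$. The matrix $A$ has at most $\binom{d+M}{M}^K$ rows and at most $\nu$ times as many columns. Gaussian elimination computes the determinant with arithmetic operations and zero tests.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
For $B\le d+1$, we have $\lceil(d+1)/B\rceil\le4d/B$. Since $\binom{s+K-1}{K}\le s^K$, it follows that
\[
	\nu+2\le3\nu\le3K4^K\,d^K/B^{K-1}.
\]
Take $B=\min\{d+1,\lceil C_KD\rceil\}$, where $C_K^{K-1}=3K4^K$. If $B=d+1$, then $\nu+2=Kd+3\le N$. Otherwise $\nu+2\le d^K/D^{K-1}=N$. So Theorem \ref{thm:algorithm} applies. Finally, $1\le D\le d$ and $D\le M=O_K(D)$, which give
\[
	\log\binom{d+M}{M}^K\le KM\big(1+\log(1+d/M)\big)=O_K\big(D\log(2d/D)\big).\qedhere
\]
\end{proof}

\section{Necessity of the Cost}\label{sec:lower}

Section \ref{sec:algorithm} obtained an algorithm from a polynomial equation. We now show that every algebraic algorithm yields such an equation. The equation has integer coefficients, so it remains valid on degenerate samples and over finite fields, where the algorithm itself promises nothing. We then use LPN to build degenerate samples that satisfy the equation and yet look uniformly random.

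The argument works for subspaces of any small codimension. In this section,
\begin{align}\label{cond:c}
	r=d+c\ge56,\qquad 2Kc\le r,\qquad m=\lfloor r/4\rfloor,\qquad h=r-Kc\ge2m .
\end{align}

\subsection{From Algorithms to Equations}

Split the coordinates as $[r]=E_0\cup E_1\cup\cdots\cup E_K$, with $|E_0|=h$ and $|E_k|=c$ for $k\ge1$. In a balanced instance, with probability 1 each subspace is a graph
\[
	\S_k=\big\{x:\ x(E_k)=W_k\,x([r]\setminus E_k)\big\}
\]
with a $c\times d$ matrix $W_k$. Write $v_i=x_i([r]\setminus E_{\pi(i)})$. Then $X=\Psi_\pi(W,V)$, where $W=(W_k)$, $V=(v_i)$, and $\Psi_\pi$ is a polynomial map with integer coefficients. Given $\pi$, the pair $(W,V)$ has a density.

We say that $f\in\Z[X,\omega]$ \emph{annihilates} $\pi$ if $f(\Psi_\pi(W,V),\omega)$ is the zero polynomial. This identity then holds over every field.

\begin{lemma}\label{lma:equation}
Let $n\ge8K!/\delta^2$. If an algebraic algorithm of cost $T$ weakly segments a balanced instance, then there is a nonzero $f\in\Z[X,\omega]$ with the following properties.
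\begin{itemize}
\item[(a)] It is computed from $0$, $1$, and the variables by $O(T)$ additions, subtractions, and multiplications, and it involves at most $2T$ samples.
\item[(b)] It annihilates at least $7/16$ of the balanced labelings.
\end{itemize}
\end{lemma}
\begin{proof}
Fix the coins so that the probability of success is still at least $1/2$. Run the algorithm on indeterminates $(X,\omega)$, answering ``zero'' exactly when the tested rational function is identically zero. Store each register as a numerator and a denominator, without cancellation. This takes $O(1)$ ring operations per step, and every denominator is a product of numerators of earlier divisors. Let $f$ be the product of the nonzero numerators of all registers that are tested or used as divisors. Each step reads at most two registers, so (a) holds.

On a real input with $f(X,\omega)\ne0$, induction on the steps shows that the algorithm follows the same path as on indeterminates. It therefore either fails or outputs one fixed labeling $\pi_0$. For a permutation $\sigma$ of $[K]$, let $Y$ count the indices with $\pi(i)=\sigma(\pi_0(i))$. Then $\E Y=n/K$, and two given indices are both counted with probability at most $N^2/(n(n-1))$. Hence $\Var\,Y\le n/K\le n/2$. By Chebyshev's inequality and a union bound over $\sigma$, the output $\pi_0$ is a success with probability at most $K!/(2\delta^2n)\le1/16$.

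It follows that $f(X,\omega)=0$ with probability at least $7/16$. Given a labeling that $f$ does not annihilate, this event has probability zero, because $(W,V,\omega)$ has a density. This proves (b).
\end{proof}

\subsection{LPN with Prescribed Noiseless Samples}

For hyperplanes, our construction joins $K$ noisy linear equations into one sample. The sample lies on one of $K$ hyperplanes unless all $K$ equations are noisy. We exclude that event by removing the noise from the last equation whenever the others are all noisy. This affects about $n\eta^{K-1}$ samples, and the next lemma shows that up to $m$ such exceptions are harmless. The resulting condition $n\eta^{K-1}\lesssim m$ allows $\eta m$ to be of order $D$.

\begin{lemma}\label{lma:embed}
Let $F\subset[n']$ with $|F|\le m$, and let $h\ge2m$. There is a randomized polynomial-time map from $n'$ pairs in $\F_p^m\times\F_p$ to $n'$ pairs $(a_i,y_i)\in\F_p^h\times\F_p$ such that:
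\begin{itemize}
\item[(a)] LPN samples are mapped to LPN samples of dimension $h$ with the same noise rate, except that the noise is zero for $i\in F$.
\item[(b)] Uniform pairs are mapped to a distribution within total variation distance $1/p$ of uniform.
\end{itemize}
\end{lemma}
\begin{proof}
Let $(\alpha_i,\beta_i)$ be the input. Draw $s_0\in\F_p^h$ and the vectors $a_i$, $i\in F$, uniformly. Since $h-|F|\ge m$, we can compute from these $a_i$ an $h\times m$ matrix $H$ of rank $m$ with $H^Ta_i=0$ for $i\in F$. For $i\notin F$, draw $a_i$ uniformly among the solutions of $H^Ta_i=\alpha_i$. Put
\[
	y_i=\ip{s_0}{a_i}\quad(i\in F),\qquad y_i=\ip{s_0}{a_i}+\beta_i\quad(i\notin F).
\]
In both cases the $a_i$ are independent and uniform.

If $\beta_i=\ip{s}{\alpha_i}+\xi_iu_i$, then $y_i-\ip{s_0+Hs}{a_i}$ is zero on $F$ and equals $\xi_iu_i$ elsewhere. The secret $s_0+Hs$ is uniform and independent of the $a_i$ and the noise. This is (a).

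If the $\beta_i$ are uniform, then the $y_i$ are independent and uniform given the $a_i$, provided that the $a_i$ with $i\in F$ are linearly independent. This fails with probability at most $\sum_{j<m}p^{j-h}\le1/p$, which gives (b).
\end{proof}

\subsection{The Reduction}

The following theorem does not use any hardness assumption.

\begin{theorem}\label{thm:reduction}
Assume (\ref{cond:c}) and $n\ge8K!/\delta^2$. Suppose that an algebraic algorithm of cost $T$ weakly segments a balanced instance of codimension $c$. Let $n'=\min\{n,2T\}$, and let $\eta$ satisfy
\begin{align}\label{cond:eta}
	c\eta\le\frac1{16K^2},\qquad n'(c\eta)^{K-1}\le\frac m{16}.
\end{align}
Then $\Lambda(m,n',\eta)\le(Tr)^{C}$ for an absolute constant $C$.
\end{theorem}
\begin{proof}
Let $f$ be given by Lemma \ref{lma:equation}, and let $I$ be a set of $n'$ indices containing all samples involved in $f$.

\emph{The field.} Suppose that $f$ is computed by $\ell=O(T)$ ring operations. By induction, its degree is at most $2^\ell$, and the absolute values of its coefficients sum to at most $2^{2^\ell}$. A fixed nonzero coefficient thus has at most $2^\ell$ prime divisors. By Chebyshev's bounds on the number of primes, some prime
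\[
	p>\max\{2^m,\ 100\cdot2^\ell,\ 100r\},\qquad \log p=O(T+m),
\]
does not divide it. Then $f$ is nonzero modulo $p$. From now on, $\omega$ is uniform over $\F_p$. By the Schwartz--Zippel lemma \cite{Schwartz}, a uniform $X\in\F_p^{r\times n}$ satisfies
\begin{align}\label{eq:null}
	\Pr[f(X,\omega)=0]\le(\deg f)/p\le0.01 .
\end{align}

\emph{The planted samples.} Number the coordinates outside $E_0$ as $1,\cdots,Kc$, following the order $E_1,\cdots,E_K$. For $i\in[n]$ and $j\in[Kc]$, draw independent uniform $s_j,a_i\in\F_p^h$ and $u_{ij}\in\F_p$, and independent flags $\xi_{ij}\in\{0,1\}$ of mean $\eta$. Block $k$ of sample $i$ is \emph{clean} if $\xi_{ij}=0$ for all $j\in E_k$. A sample is \emph{exceptional} if none of its first $K-1$ blocks is clean. For every exceptional sample, reset the flags of block $K$ to zero. Then define
\begin{align}\label{def:planted}
	x_i(E_0)=a_i,\qquad x_i(j)=\ip{s_j}{a_i}+\xi_{ij}u_{ij},\quad j=1,\cdots,Kc .
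\end{align}
Every sample has a clean block. Let $W_k$ have the rows $s_j^T$, $j\in E_k$, padded with zeros. If a labeling $\pi$ assigns each sample to one of its clean blocks, then $X=\Psi_\pi(W,V)$ for some $V$ over $\F_p$.

By (\ref{cond:eta}), the expected number of samples with a nonzero flag is at most $nKc\eta\le N/16$. With probability at least $15/16$, there are at most $N$ of them. On this event, assign each of them to its first clean block. All blocks of the other samples are clean, and we complete the assignment to a balanced labeling $\pi$ uniformly at random. The law of the flags, the event, and this rule are all invariant under permutations of the samples. Hence, given the event, $\pi$ is uniform among the balanced labelings. By Lemma \ref{lma:equation}(b),
\[
	\Pr[f(X,\omega)=0]\ge\frac{15}{16}\cdot\frac7{16}>0.41 .
\]

We now keep only the samples in $I$ and make one modification. Let $F$ be the set of exceptional samples in $I$ if there are at most $m$ of them, and let $F=\emptyset$ otherwise. Reset flags only for the samples in $F$. The expected number of exceptional samples in $I$ is at most $n'(c\eta)^{K-1}\le m/16$, so the modification has an effect with probability at most $1/16$. For the modified law,
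\begin{align}\label{eq:planted}
	\Pr[f(X,\omega)=0]>0.34 .
\end{align}

\emph{The hybrid argument.} For $0\le j\le Kc$, let $\mathcal{H}_j$ be the modified law with the coordinates $j+1,\cdots,Kc$ replaced by independent uniform elements. The law $\mathcal{H}_0$ is uniform. By (\ref{eq:null}) and (\ref{eq:planted}), there is a $j$ such that $\Pr[f=0]$ is larger under $\mathcal{H}_j$ than under $\mathcal{H}_{j-1}$ by at least $0.33/(Kc)$.

Given $n'$ challenge pairs, indexed by $I$, proceed as follows. Draw the flags of the coordinates before $j$. If $j\in E_K$, these flags determine $F$, and we perform the resets. If $j\notin E_K$, use $F=\emptyset$, since no reset affects the first $j$ coordinates. Apply Lemma \ref{lma:embed} to the challenge with this $F$, and take its output as $x_i(E_0)$ and $x_i(j)$. Fill the coordinates before $j$ by (\ref{def:planted}), using fresh secrets and fresh noise values. Fill those after $j$ uniformly. Accept if $f(X,\omega)=0$.

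An LPN challenge produces exactly $\mathcal{H}_j$. A uniform challenge produces a law within distance $1/p$ of $\mathcal{H}_{j-1}$. Since $m\ge14$ and $r\le7m$, the advantage is at least
\[
	\frac{0.33}{Kc}-\frac1p\ge\frac1{4Kc}\ge\frac1{2r}\ge\frac1{m^2}.
\]
By averaging, we can fix the internal random choices without reducing the advantage. What remains is a Boolean circuit of size polynomial in $T$, $r$, $n'$, and $\log p$, and hence polynomial in $Tr$.
\end{proof}

\begin{corollary}\label{coro:lower}
Assume (\ref{cond:c}) and $N>d$, and let $d$ be large. Suppose that an algebraic algorithm of cost $T$ weakly segments a balanced instance of codimension $c$.
\begin{itemize}
\item[(a)] Under (E), if $N\le d^K$, then $T\ge r^{-1}\exp(\Omega_K(D/c))$.
\item[(b)] Under (P), if $c=d^{o(1)}$ and $T=d^{O(1)}$, then $\min\{N,T\}\ge d^{K-o(1)}$.
\end{itemize}
\end{corollary}
\begin{proof}
We have $m=\Theta(d)$. For (a), choose $\eta$ by
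\[
	c\eta=\min\Big\{\frac1{16K^2},\ \Big(\frac m{16KN}\Big)^{1/(K-1)}\Big\}.
\]
Then (\ref{cond:eta}) holds, and $c\eta m=\Omega_K(\min\{d,D\})=\Omega_K(D)$. Theorem \ref{thm:reduction} and (E) give $(Tr)^C\ge\exp(\gamma\eta m)$, which is the claim.

For (b), suppose that $\min\{N,T\}\le d^{K-\epsilon}$ for some $\epsilon\in(0,1)$ and infinitely many $d$. Then $n'\le Kd^{K-\epsilon}$. With $\eta=m^{-1+\epsilon/K}$, we have
\[
	c\eta\to0,\qquad n'(c\eta)^{K-1}\le d^{1-\epsilon/K+o(1)} .
\]
Thus (\ref{cond:eta}) holds for large $d$, and Theorem \ref{thm:reduction} contradicts (P).
\end{proof}

Taking $c=1$ proves parts (b) and (c) of Theorem \ref{thm:main}. Corollary \ref{coro:lower}(b) puts no upper bound on $N$. Under (P), therefore, no number of samples gives an algebraic algorithm of cost $C_Kd^{A}$ with $A$ independent of $K$.

\section{The Same Threshold for Polynomial Tests}\label{sec:lowdeg}

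The proof above does not depend on the sampling density, because an algebraic algorithm cannot take advantage of a favorable one. An algorithm that compares magnitudes can, as the results for Gaussian samples show \cite{DK,ABBKS}. It is natural to ask whether such algorithms could beat Theorem \ref{thm:main}(a) for \emph{every} density. We give evidence that they cannot, in the low-degree framework \cite{KWB}.

Let $r=d+1$, and let $U$ be a uniformly random $r\times2$ matrix with orthonormal columns. Given $U$, draw $n$ independent samples
\begin{align}\label{def:pencil}
	x=U\zeta+(I_r-UU^T)g,\qquad \zeta=R\,(\cos\theta,\sin\theta)^T .
\end{align}
Here $g$ is standard Gaussian, $R^2$ is chi-squared with two degrees of freedom, $\theta$ is uniform on $2K$ equally spaced angles, and the three are independent. The vector $\zeta$ lies on one of $K$ lines. Hence the samples are generic samples from $K$ hyperplanes, each chosen with probability $1/K$. The hyperplanes are separated by constant angles, and the covariance within each has eigenvalues $1$ and $2$.

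Let $\mathbb{P}$ be the law of these samples, and let $\mathbb{Q}$ be the law of $n$ standard Gaussian vectors. For $n>Kd$, samples from $\mathbb{Q}$ are almost surely not covered by $K$ hyperplanes. So exact segmentation distinguishes the two laws.

\begin{theorem}\label{thm:lowdeg}
Let $1\le L\le n$ and $nL^{K-1}\le40^{-2K}r^K$. Every polynomial $\psi$ of degree at most $L$ in the samples satisfies
\[
	\big(\E_{\mathbb{P}}\psi-\E_{\mathbb{Q}}\psi\big)^2
	\le2\cdot20^{2K}\,\frac{nL^{K-1}}{r^K}\,\Var_{\mathbb{Q}}\psi .
\]
\end{theorem}
\begin{proof}
Define the symmetric Hermite coefficient tensors $h_j$ of $\zeta$ by
\[
	\E\exp\big(\ip{v}{\zeta}-\|v\|^2/2\big)=\sum_{j\ge0}\ip{h_j}{v^{\otimes j}}/\sqrt{j!}\,.
\]
Then $h_0=1$, and $h_j=0$ for odd $j$ by symmetry. The $2K$ angles average trigonometric polynomials of degree less than $2K$ exactly. Hence $\zeta$ has the standard Gaussian moments below degree $2K$, and $h_j=0$ for $0<j<2K$. The orthonormal Hermite polynomials satisfy $|H_a(t)|\le e^{t^2/4}$ \cite{Indritz}, and $\E e^{R^2/4}=2$. Thus, for $j\ge2$,
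\[
	\|h_j\|^2=\sum_{a+b=j}\big(\E H_a(\zeta_1)H_b(\zeta_2)\big)^2\le4(j+1)\le4^j .
\]

Given $U$, the generating function of (\ref{def:pencil}) at $v$ equals that of $\zeta$ at $U^Tv$. Its coefficient tensors are therefore $U^{\otimes j}h_j$. Let $U'$ be an independent copy of $U$. Expanding $\psi$ in Hermite polynomials and using the Cauchy--Schwarz inequality, we get $(\E_{\mathbb{P}}\psi-\E_{\mathbb{Q}}\psi)^2\le\Gamma\,\Var_{\mathbb{Q}}\psi$, where
\[
	\Gamma=\sum_{1\le j_1+\cdots+j_n\le L}\E\prod_{i=1}^n\ip{h_{j_i}}{(U^TU')^{\otimes j_i}h_{j_i}}
	\le\sum_{\substack{2K\le t\le L\\ t\ \mathrm{even}}}a_t\,\E\|U^TU'\|_2^t
\]
and $a_t$ is the coefficient of $z^t$ in $\big(1+\sum_{j\ge2K}(4z)^j\big)^n$.

Evaluating this series at $z=\frac18(t/n)^{1/(2K)}\le\frac18$ gives
\[
	a_t\le z^{-t}\exp\big(2n(4z)^{2K}\big)\le8^te^{t/8}(n/t)^{t/(2K)}\le10^t(n/t)^{t/(2K)} .
\]
Each of the four entries of $U^TU'$ is distributed as a coordinate of a random unit vector, whose $t$-th moment is at most $(t/r)^{t/2}$ for even $t$. Bounding the operator norm by the Frobenius norm gives $\E\|U^TU'\|_2^t\le(4t/r)^{t/2}$. Hence the term of index $t$ is at most $\kappa^t$, where
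\[
	\kappa=20\,\big(nL^{K-1}/r^K\big)^{1/(2K)}\le1/2 .
\]
Summing over $t\ge2K$ gives $\Gamma\le2\kappa^{2K}$.
\end{proof}

For $n=KN$ with $N>d$, the bound is $O_K((L/D)^{K-1})\Var_{\mathbb{Q}}\psi$. So polynomials of degree $o(D)$ have vanishing advantage, with the same $D$ as in Theorem \ref{thm:main}.

\section{Comparison with Related Work}\label{sec:related}

\emph{Algorithms for generic samples.} Hardt and Moitra \cite{HM} find a subspace in polynomial time when its share of the samples exceeds its share of the dimension. Bhaskara et al.\ \cite{BCPV} relax this condition by tensor powers, at the price of more samples. For balanced hyperplanes, the benchmark remains algebraic subspace clustering \cite{GPCA,FASC}. From it we take the forms $q_y$ and the use of a generic projection. Nullstellensatz certificates were used for other generic problems by Johnston, Lovitz, and Vijayaraghavan \cite{JLV}.

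Multiplying equations by monomials to trade equations for time is the XL method \cite{XL}. A trade-off of the shape (\ref{def:D}) with $K=2$ was derived for binary-error LWE in \cite{STA}, under an unproved semi-regularity hypothesis. Proposition \ref{prop:nonzero} removes the need for such a hypothesis in our problem, and Lemma \ref{lma:split} turns the certificate into a segmentation. Lemma \ref{lma:curve} is a relative of the classical Dedekind--Mertens formula \cite{BG}. Subexponential trade-offs of a similar form are known for random constraint satisfaction \cite{RRS}.

\emph{Algorithms for Gaussian samples.} The methods of \cite{CLS,DK,ABBKS} achieve an exponent of $d$ that does not grow with $K$. Cao, Qi, and Wang \cite{CQW} recently obtained polynomial time in both $d$ and $K$ for mixtures of regressions with standard Gaussian design. All these results use the sampling law and order comparisons. Under (P), Corollary \ref{coro:lower} shows that arithmetic and zero tests alone cannot achieve such an exponent for random hyperplanes, even with Gaussian samples.

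\emph{Lower bounds.} Worst-case hardness is known for two regressions \cite{YCS} and for robust subspace recovery \cite{HM}. It does not address algorithms that may fail on a set of measure zero, which is the form of guarantee considered here.

Arora and Ge \cite{AG} showed that LPN with a forbidden noise pattern can be solved by linearization from enough samples. The planted law (\ref{def:planted}) is a problem of that type, with too few samples for their attack. Reductions from LPN to dependent noise over $\F_2$ appear in \cite{GMR,LMZ}. Berthet and Ellenberg \cite{BE} relate LPN to a noisy problem about flats over $\F_2$. Lemma \ref{lma:embed} follows the idea of the errorless-sample reduction for LWE in \cite{BLPRS}. The generic path in Lemma \ref{lma:equation} is classical; see \cite{BCS} and the use made of it by Shub and Smale \cite{SS}. Viewing an easily computed equation as a distinguisher underlies the theory of algebraic natural proofs \cite{FSV}. Our contribution here is to combine these tools into a bound for generic real samples that matches the algorithm throughout the range of sample sizes.

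Section \ref{sec:lowdeg} adapts a known technique. Hiding a moment-matching law is due to \cite{DKS}, equally spaced directions in a hidden plane were used in \cite{DKKZ}, and related low-degree calculations appear in \cite{MW}. Low-degree bounds can mispredict the complexity of subspace problems, as Jia and Vijayaraghavan \cite{JV} have shown. This is one reason why the independent argument of Section \ref{sec:lower} is needed.

\section{Conclusion}

Generic samples identify their minimal subspace segmentation at a sample size linear in the dimension. We have shown that the cost of computing it is governed by $D=(d^K/N)^{1/(K-1)}$. An explicit algorithm achieves time $\exp(O(D\log(2d/D)))$, up to polynomial factors. Under the stated LPN assumptions, algebraic algorithms can at best remove the logarithm, and they cannot run in polynomial time with a smaller sample exponent than GPCA.

Three questions remain. The first is whether the logarithm is necessary. The second is whether the lower bound extends, under a standard assumption, to algorithms with order comparisons that must work for every density. The third concerns random subspaces whose codimension is proportional to $d$. Theorem \ref{thm:main}(a) applies to them, but Corollary \ref{coro:lower} gives no useful bound, and the trade-off there may be more favorable.

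\end{document}
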